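# Counting first order transitions in composite systems near the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising spins with $\pm J$ couplings on an Erdős–Rényi graph of mean connectivity $\rho$, together with a dense ferromagnetic or Mattis coupling. Either the sparse signs or the Mattis pattern is assumed unbiased. We count the first order transitions met as the two parts are mixed, retaining those in which the order parameter jumps by at least $\beta^{-\alpha}$, where $0<\alpha<1$ and the inverse temperature $\beta$ is large. At $\rho=1$, for dense to sparse coupling ratios between $\beta^{-1}\log^2\beta$ and $1$, their number is $\beta^{\alpha/3}$ up to logarithmic factors. For $\rho$ near $1$ and at most $1+\beta^{-\alpha/3}$ it is $\min\{|1-\rho|^{-1},\beta^{\alpha/3}\}$, with the same accuracy. In a fixed range of ratios, if $\rho<1$ or the dense coupling is sufficiently strong, the number is asymptotic to $K\alpha^2\log^2\beta$, and we identify $K$.

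## 1. Introduction

Mean field models usually have simple phase diagrams, with a few phases separated by a few lines. Composite systems, in which strong couplings on a sparse random graph act alongside weak couplings between all pairs, might be expected to share this simplicity. Raymond and Saad [1] obtained diagrams of this kind by the replica method and population dynamics. For a sparse ferromagnet competing with an unaligned dense one they found evidence of a single first order line. They left open the low temperature limit and the neighbourhood of the percolation threshold. Their sequel [2] is confined to percolating graphs, and a related model was treated by Hase and Mendes [3].

We ask how many first order transitions are crossed, at a given low temperature, as the dense couplings are increased. The answer is controlled by percolation. Below the threshold the number grows like $\log^2\beta$, and at the threshold it grows like a power of $\beta$.

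The mechanism behind an individual transition is familiar. Ising chains and trees with discrete disorder have a singular dependence on the field at zero temperature, with steps at rational values [4, 5, 6]. An infinite range coupling turns a steep step into a first order transition, and chains with such a coupling can have several [7, 8]. Infinite sequences of phases also occur in ordered models with competing interactions [9]. We know of no earlier asymptotic count of the transitions in a disordered model, or of a critical exponent for that count.

The exponent has a short heuristic explanation, based on the Imry–Ma balance [10]. At $\rho=1$, clusters of about $q^2$ sites hold a fraction $1/q$ of the spins. Their random moments are of order $q$, just enough to break one bond in a field $1/q$. The resulting change $q^{-2}$ in the order parameter is shared among about $q$ steps, at the fields $1/q,1/(q+1),\dots$. Each step has height $q^{-3}$, so about $\delta^{-1/3}$ steps exceed $\delta$. A proof must show that these steps survive at positive temperature, that they do not merge, and that no other family is more numerous.

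Section 2 defines the model and states the results, and section 3 prepares the analysis of the free energy. Sections 4 and 5 treat the systems near and away from the threshold, and section 6 concludes. Two estimates are proved in the appendices.

## 2. The model

### 2.1. Ensemble and mixing ratio

Let $G$ be the random graph on $N$ vertices with edge probability $\rho/N$. The couplings $J_{ij}=\pm1$ and the pattern $b_i=\pm1$ are independent, with means $\bar J$ and $\bar b$. We assume throughout that
$$\bar J\,\bar b=0 .$$
Let $a(\sigma)$ be the number of broken bonds, that is, edges with $J_{ij}\sigma_i\sigma_j=-1$, and let $M(\sigma)=\sum_ib_i\sigma_i$. The Hamiltonian is
$$\mathcal H(\sigma)=2a(\sigma)-\frac{\kappa}{2N}M(\sigma)^2 .$$

Up to a constant, this is the model of [1] with $\pm J$ sparse couplings, dense mean $J_0>0$ and no dense variance. In terms of their mixing parameter, $\kappa=(1-\gamma)J_0/(\gamma J)$. We measure temperature in units of the sparse coupling, so our $\beta$ is $\gamma J$ times theirs. Two of their examples are included: the unaligned ferromagnets $(\bar J,\bar b)=(1,0)$, and the dense ferromagnet on a sparse spin glass $(\bar J,\bar b)=(0,1)$.

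### 2.2. Definition of the transitions

The free energy of the sparse part in a field along the pattern is
$$f_\beta(h)=\lim_N\frac1{\beta N}\,\mathbb E\log\sum_\sigma e^{\beta(hM-2a)},$$
with a maximum in place of the sum when $\beta=\infty$. For $\rho\le1$ the limit exists. In general the finite size functions are equicontinuous in $(\rho,1/\beta,h)$, and we fix any subsequence along which they converge. The results hold for every such choice. Note that $0\le f_\beta-f_\infty\le\beta^{-1}\log2$.

Since $M$ takes only $N+1$ values and the finite size free energies concentrate, the composite free energy is
$$\psi_\beta(\kappa)=\max_{h\ge0}\Big[f_\beta(h)-\frac{h^2}{2\kappa}\Big].$$
We call the maximisers *equilibrium fields*, and write $h^-(\kappa)\le h^+(\kappa)$ for the extreme ones. The function $\psi_\beta$ is convex, with one-sided derivatives $(\mu^\pm)^2/2$, where $\mu^\pm=h^\pm/\kappa$. Thus the order parameter $\mu$, the limiting root mean square of $M/N$, is non-decreasing in $\kappa$.

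A *first order transition* is a value of $\kappa$ with positive *jump* $\mu^+-\mu^-$. Fix $\alpha\in(0,1)$ and put $\delta=\beta^{-\alpha}$. A transition is *counted* if its jump is at least $\delta$. We write $\mathcal N_\beta(\mathcal J)$ for the number of counted transitions in an interval $\mathcal J$.

### 2.3. Statement of results

**Theorem 1.** *There are constants $\epsilon_0,c,C>0$ such that the following holds for all $\beta\ge\beta_0(\alpha)$ and $|\rho-1|\le\epsilon_0$. Put*
$$\mathcal J_\beta=[\beta^{-1}\log^2\beta,\,1],\qquad\Lambda=\min\{|1-\rho|^{-1},\beta^{\alpha/3}\}.$$
*Then $\mathcal N_\beta(\mathcal J_\beta)\ge c\Lambda$. If also $\rho\le1+\beta^{-\alpha/3}$, then $\mathcal N_\beta(\mathcal J_\beta)\le C\Lambda\log^{18}\beta$.*

The lower end of $\mathcal J_\beta$ excludes the scale $\kappa\asymp1/\beta$ of the ordinary Curie point. Taking $\alpha$ close to $1$ shows that at $\rho=1$ there are at least $\beta^{1/3-o(1)}$ first order transitions.

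For the second result, let $T$ be the Poisson$(\rho)$ Galton–Watson tree, with root $o$ and independent uniform signs $s_v=\pm1$. Let $d$ be the least non-negative integer with
$$\rho\,\mathbb P(\mathrm{Poisson}(\rho)\ge d-1)<1 .$$
Thus $d=0$ for $\rho<1$, and $d=4$ for the value $\rho=2$ used in [1]. Write $[x]=\max(-1,\min(x,1))$. For $h>d$ the zero temperature cavity equations
$$x_v=hs_v+\sum_{w\text{ child of }v}[x_w]\tag{1}$$
have a unique solution almost surely (Appendix B). For irrational $h>d$ set
$$\pi_n(h)=\mathbb P\big(|x_o|<1,\ x_o\in nh+\mathbb Z\big),\qquad I(h)=-\lim_{n\to\infty}\frac1n\log\pi_n(h).$$

**Theorem 2.** *Fix $\rho>0$ and $\mathcal J=[\kappa_1,\kappa_2]$ with $0<\kappa_1<\kappa_2$. Suppose that the endpoints are not transitions at $\beta=\infty$, and that their zero temperature equilibrium fields $h_1<h_2$ satisfy $h_1>d$. Let $\mathcal C$ be the set of zero temperature equilibrium fields in $[h_1,h_2]$. Then the limit $I$ exists, the constant*
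$$K=\frac3{\pi^2}\int_{\mathcal C}\frac{dh}{I(h)^2}$$
*is positive and finite, and $\mathcal N_\beta(\mathcal J)\sim K\alpha^2\log^2\beta$ as $\beta\to\infty$.*

*If $\rho<1$, then moreover all first order transitions in $\mathcal J$, whatever their jumps, lie in at most $(K+o(1))\log^2\beta$ intervals of length $O(\beta^{-1}\log^3\beta)$.*

By (2) below, the condition $h_1>d$ is automatic for $\rho<1$, and holds for any $\rho$ if $\kappa_1>4de^{2\rho}$.

From now on $\beta$ is large, $\ell=\log^2\beta$, and $c,C$ denote positive constants that may change from line to line.

## 3. Exact analysis of the free energy

### 3.1. Equilibrium fields

The function $f=f_\beta$ is even, convex and 1-Lipschitz. Let $m=m_\beta$ be its right derivative and $dm$ the associated measure. At an equilibrium field $f$ touches a parabola from below. It is therefore differentiable there, with $m(h)=h/\kappa$, and in particular $h\le\kappa$.

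Isolated vertices give $f(h)-f(0)\ge e^{-\rho}(h-\beta^{-1}\log2)$. Testing $h=\kappa e^{-\rho}$ and using $\psi_\beta(\kappa)-f(0)\le h^-(\kappa)$, we find
$$h^-(\kappa)\ge m_*\kappa\quad\text{if }\beta\kappa\ge3e^{2\rho},\qquad m_*=e^{-2\rho}/4.\tag{2}$$

Each $h>0$ lies in exactly one interval $[h^-(\kappa),h^+(\kappa)]$, and we write $\kappa(h)$ for the corresponding ratio. Since $\mu$ is monotone,
$$1\le\kappa(h')/\kappa(h)\le h'/h\qquad(h<h').\tag{3}$$
At a transition we call $[h^-,h^+]$ the *coexistence interval*. The jump is $m(h^+)-m(h^-)=(h^+-h^-)/\kappa$, so a counted interval has length at least $\delta h^+$.

**Lemma 1.** *Let $A\subset(0,\infty)$ be a compact interval of positive length with $dm(A)>4|A|/\min A$. Then $A$ lies inside a single coexistence interval, whose jump is at least $dm(A)$.*

*Proof.* Suppose that $h\in A$ is an equilibrium field for some $\kappa$. Then
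$$(t-|A|)\,dm(A)\le f(h+t)+f(h-t)-2f(h)\le t^2/\kappa\le t^2/h .$$
Taking $t=2|A|$ gives a contradiction. So $A$ contains no endpoint of any interval $[h^-,h^+]$, and the claim follows. ∎

### 3.2. Reduction to trees

On a tree a gauge transformation makes all couplings $+1$ and replaces $b_v$ by signs $s_v$. Since $\bar J\bar b=0$, these are independent and uniform after an immaterial global random flip. We now write $M=\sum s_v\sigma_v$ and $\Sigma=\sum s_v$, and let $F_T(h)=\beta^{-1}\log\sum_\sigma e^{\beta(hM-2a)}$.

We use the following standard facts [11], with $\epsilon=|\rho-1|$. The graph converges locally to $T$, and given its finite component the root is uniform in it. For $\frac12\le\rho\le2$,
$$\mathbb P(|T|=n)\asymp n^{-3/2}e^{-n(\rho-1-\log\rho)},\qquad\rho-1-\log\rho\asymp\epsilon^2,\tag{4}$$
and $T$ reaches generation $j$ with probability at most $C/j+C(\rho-1)_+$. For $1<\rho\le2$ the giant component has asymptotically at most $C\epsilon N$ vertices, and at most $C\epsilon^3N$ edges outside a spanning tree.

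Local convergence gives
$$f=f^{\rm fin}+f^{\rm big},\qquad f^{\rm fin}(h)=\mathbb E\big[F_T(h)/|T|;\ |T|<\infty\big].$$
The contribution $f^{\rm big}$ of the giant component is even and convex, and vanishes for $\rho\le1$.

A walk around a tree uses every edge twice. Hence *a configuration with $a$ broken bonds changes sign at most $2a$ times along the depth-first list of vertices*.

**Lemma 2.** *Fix a rooted tree with $n$ vertices and an integer $R\ge1$. There is an integer $\nu\in[0,n]$, depending on the signs, such that for $0\le h\le1/(4R)$ and all $\sigma$,*
$$hM-2a\le h\sigma_o\Sigma+\nu/2-a.\tag{5}$$
*The partition functions $Z_\pm$ restricted to $\sigma_o=\pm1$ satisfy*
$$0\le\beta^{-1}\log Z_\pm\mp h\Sigma\le\nu/2+ne^{-\beta}.\tag{6}$$
*Moreover,*
$$\mathbb P(\nu\ge k)\le2ke^{-kR^2/2n},\qquad\mathbb E\nu\le C\min\{n/R^2,n^2/R^4\}.\tag{7}$$

*Proof.* Reverse the depth-first list, so that $o$ comes last, and let $S_j$ be the partial sums of the signs. Close a block whenever $S$ has moved by $R$ since the previous closure, and let $\nu$ be the number of closed blocks. Let $\bar S_j$ be the value of $S$ at the latest closure, initially $0$.

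Then $|S_j-\bar S_j|\le R$, and $\bar S$ has total variation $R\nu$. Summation by parts gives
$$M\le R\nu+\sigma_o(\Sigma-\bar S_n)+4Ra\le\sigma_o\Sigma+2R\nu+4Ra,$$
which proves (5). Summing over sets of broken bonds gives the upper bound in (6). The constant configurations give the lower bound.

If $\nu\ge k$, one of the first $k$ blocks lasts at most $n/k$ steps. Hoeffding's maximal inequality then gives the tail bound, and summing it gives $\mathbb E\nu\le Cn^2/R^4$ for $n\le R^2$. Finally, the block increments are orthogonal, so $R^2\,\mathbb E\nu\le\mathbb ES_n^2=n$. ∎

## 4. Low temperature solutions near the percolation threshold

This section proves Theorem 1.

### 4.1. The lower bound

Let $q\le\Lambda$ be a large integer. We first find many clusters that break their first bond at the field $1/q$ or $1/(q+1)$.

Put $n_0=\lfloor c_0q^2\rfloor$, with $c_0$ a small constant. Require the root of $T$ to have exactly three children, each with a subtree of size in $[n_0,3n_0/2]$. By (4) this has probability at least $cq^{-3}$, and $n=|T|\le q^2$. Let $V$ be the last branch in depth-first order, and $V'$ the rest of the tree.

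Call a list of signs *straight* if its partial sums stay within $q/100$ of the linear interpolation between $0$ and their total. For a uniformly shuffled list, the maximal deviation has mean square at most $C$ times the length, by Doob's inequality on each half of the list. For $c_0$ small, each of $V,V'$ is therefore straight with probability at least $9/10$, given its total.

Suppose both lists are straight, with totals $-b\le0$ on $V$ and $\Sigma'\ge0$ on $V'$. Summation by parts gives $M\le b+\Sigma'+qa/25$, that is,
$$M(\sigma)-\Sigma\le2b+qa(\sigma)/25.\tag{8}$$

With probability at least $c$, the list $V'$ is straight and $\Sigma'\ge q+1$. To generate the signs on $V$, order $V$ at random and give the sign $-1$ to its first $j$ vertices, where $j$ is an independent binomial variable. Then $b=2j-|V|$. Let $j_1$ be the last index with $b\le q/2$, and $j_2$ the first with $b\ge q$. With probability at least $4/5$, the ordering makes $V$ straight at both $j_1$ and $j_2$.

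On these events consider the integer
$$B(j)=\tfrac12\max_{a(\sigma)=1}\big(M(\sigma)-\Sigma\big).$$
For each $\sigma$, the quantity $\frac12(M-\Sigma)=-\sum_{\sigma_v=-1}s_v$ increases by $0$ or $2$ when $j$ increases by one. By (8), $B(j_1)<q$. Flipping $V$ shows that $B(j_2)\ge q$. Hence $B(j)\in\{q,q+1\}$ for some $j\in[j_1,j_2]$. The binomial variable takes this value with probability at least $c/q$. By monotonicity, the bound (8) at $j_2$ also holds at $j$.

Consequently there is $B\in\{q,q+1\}$ such that, with probability at least $cq^{-4}$, the tree has the above shape and
$$\Sigma\ge0,\qquad\max_{a=1}M=\Sigma+2B,\qquad M\le\Sigma+\tfrac32qa\quad(a\ge2).\tag{9}$$

Put $r_q=r=1/B$. Under (9), $rM-2a$ is at most $r\Sigma$ for $a\le1$, and at most $r\Sigma-a/2$ for $a\ge2$. There are at most $2n^a$ configurations with $a$ broken bonds, so
$$F_T(r)\le r\Sigma+\beta^{-1}\log(4n).$$
On the other hand, $F_T(r-t)\ge(r-t)\Sigma$ and $F_T(r+t)\ge(r+t)\Sigma+2Bt$. For $t=\ell/(\beta q)$ the second difference of $F_T$ is therefore at least $qt$. By convexity, $F_T'(r+t)-F_T'(r-t)\ge q$.

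The root of such a tree is its unique centroid. Since the root is uniform in its component, the restriction to this root accounts for the factor $1/|T|$ in $f^{\rm fin}$. All other contributions to $f$ are convex, so
$$dm([r-t,r+t])\ge cq^{-3}.$$
For $q\le c_1\Lambda$ with $c_1$ small, this is at least $\delta$, which is much larger than $t/r\asymp\ell/\beta$. By Lemma 1, $\kappa(r_q)$ is a counted transition.

It remains to show that many of these transitions are distinct. Let $q$ run from $Q=\lfloor c_1m_*\Lambda/5\rfloor$ to $\lceil4Q/m_*\rceil$. If $\epsilon_0$ is small, then $Q$ is large and all the values $\kappa(r_q)$ lie in $\mathcal J_\beta$. By (2), we have $r_q\le\kappa(r_q)\le r_q/m_*$, so $\kappa(r_q)$ falls by a factor of at least $2$ over this range. By (3), each step changes it by a factor of at most $1+2/Q$. It therefore takes at least $cQ$ distinct values.

### 4.2. The upper bound in weak fields

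Assume now that $\rho\le1+\delta^{1/3}$, and set
$$h_0=\begin{cases}\ell\,\delta^{1/3}&\text{if }\epsilon\le\delta^{1/3},\\ \epsilon/\ell&\text{if }\rho<1-\delta^{1/3}.\end{cases}$$
In both cases $h_0\ge1/(\ell\Lambda)$ and $\rho\le1+h_0/\ell$. By (2), the coexistence intervals of all transitions in $\mathcal J_\beta$ lie in $[h_*,1]$, where $h_*=m_*\ell/\beta$.

We compare with the system in which every finite cluster is rigid. Put
$$g(h)=\mathbb E\Big[\frac{\log2\cosh(\beta h\Sigma)}{\beta|T|};|T|<\infty\Big],\qquad m_0=\mathbb E\Big[\frac{|\Sigma|}{|T|};|T|<\infty\Big].$$
Then $0\le m_0-g'(h)\le2e^{-2\beta h}$. Apply Lemma 2 with $R=\lfloor1/(4h)\rfloor$. For $0<h\le2h_0$, equations (4), (6) and (7) give
$$0\le f^{\rm fin}(h)-g(h)\le C\sum_nn^{-3/2}\min\{h^2,h^4n\}+e^{-\beta}\le Ch^3+e^{-\beta}.\tag{10}$$

In the second case the difference is also at most $e^{-c\ell}$. Indeed, outside an event of that probability we have $|T|\le\ell/\epsilon^2$ and $\nu=0$, while $\nu\le|T|$ always.

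If $\rho>1$, we treat the giant component by means of a spanning tree. Deleting the other edges can only increase the partition function, so Lemma 2 gives $f^{\rm big}(2h_0)\le C\epsilon h_0^2+e^{-\beta}$. Satisfying all bonds of the spanning tree gives $f^{\rm big}(0)\ge-C\epsilon^3$. By convexity, the slope of $f^{\rm big}$ on $[0,h_0]$ lies between $0$ and $Ch_0^2$.

Take difference quotients in (10) over $[h_*/2,h_*]$ and over $[h_0,2h_0]$. We obtain
$$m(h_*)\ge m_0-Ch_*^2-e^{-c\ell},$$
while $m(h_0)-m_0$ is at most $Ch_0^2$ in the first case and $e^{-c\ell}$ in the second. The number of counted intervals inside $[h_*,h_0]$ is thus at most $Ch_0^2/\delta=C\ell^2\Lambda$ in the first case. In the second case there are none.

### 4.3. The upper bound in stronger fields

Cover $[h_0,1]$ by dyadic blocks $[H,2H]$ with $h_0\le H\le1$. Only $O(\log\beta)$ coexistence intervals contain an endpoint of a block. We show that at most $C\ell^8/H$ counted intervals lie inside a given block. Summing over blocks then gives $C\ell^8/h_0\le C\ell^9\Lambda$, and completes the proof.

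Let $D=\lceil\ell/H\rceil$, so that $\rho^D\le C$. Let $T_D$ be the tree truncated at generation $D$, and put $\bar m(h)=\mathbb E\,s_o\langle\sigma_o\rangle_{T_D}$, with free boundary conditions. The following is proved in Appendix A.

**Lemma 3.** *For $h\in[H,2H]$ we have $|m(h)-\bar m(h)|\le e^{-c\ell}$.*

We first bound the size of $T_D$. The numbers $\phi_j=\mathbb Ee^{\lambda|T_j|}-1$ satisfy $1+\phi_{j+1}=\exp(\lambda+\rho\phi_j)$, with $\phi_{-1}=0$. For $\lambda=c/D^2$ with $c$ small, induction gives $\phi_{j+1}\le2\lambda+\rho\phi_j$ and $\phi_j\le C\lambda D$ up to $j=D$. Hence $n=|T_D|\le\ell D^2$, except with probability $e^{-c\ell}$.

Next, such a tree has few broken bonds. Put $a_*=\lceil\ell^4\rceil$. If $H>1/8$, then $n<a_*$. Otherwise take $R=\lfloor1/(8H)\rfloor$, so that $n\le C\ell^3R^2$. By (7), $\nu<a_*$ except with probability $e^{-c\ell}$. By (5), a configuration with $a>a_*$ then has $hM-2a\le h|\Sigma|-a/2$. Throughout the block, these configurations have total Gibbs probability at most
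$$2\sum_{a>a_*}n^ae^{-\beta a/2}\le e^{-\beta}.$$

Finally, put $\theta=\ell^5/\beta$ and define
$$X=\{h\in[H,2H]:\ |Bh-j|<\theta\text{ for some integers }B\ge1,\ 1\le j\le a_*\}.$$
For two configurations with at most $a_*$ broken bonds, the values of $hM-2a$ differ by $2(Bh-j)$, with integers $B$ and $|j|\le a_*$. Outside $X$ this difference has modulus at least $2\theta$, unless $B=j=0$.

On each component of $[H,2H]\setminus X$, the set of optimal configurations among these is therefore constant. The non-optimal ones have total Gibbs probability at most $2(n+1)^{a_*}e^{-2\beta\theta}\le e^{-\ell}$. So the Gibbs measure is within $e^{-c\ell}$ of the uniform measure on a fixed set. It follows that $\bar m$, and by Lemma 3 also $m$, varies by less than $\delta$ on the component.

Every counted interval inside the block must therefore meet $X$. The set $X$ is a union of at most $Ca_*^2/H$ intervals of length at most $C\theta H$. Counted intervals are disjoint and have length at least $\delta H\gg\theta H$, so each piece of $X$ meets at most two of them. This gives the bound $C\ell^8/H$ and proves Theorem 1. ∎

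## 5. Low temperature solutions away from the threshold

This section proves Theorem 2. Constants may now depend on $\rho$ and $\mathcal J$, and fields range over a compact subset of $(d,\infty)$.

### 5.1. Steps at zero temperature

Call a vertex *frozen* if its degree is at most $d$, and *active* otherwise. For $h>d$, frozen spins follow the pattern in every ground state. By the choice of $d$, the size of the active component $\Gamma$ of the root has an exponential tail.

Let $E_\Gamma(h)$ be the maximum of $hM-2a$ on $\Gamma$, including the bonds to frozen neighbours. By local convergence, $f_\infty$ is an affine function plus $\mathbb E[E_\Gamma/|\Gamma|;\ o\text{ active}]$. The slope of $E_\Gamma$ changes only at fractions with denominator at most $|\Gamma|$, by at least $2$ each time and by at most $2|\Gamma|$ in total. Thus $dm_\infty$ is purely atomic, and its atoms $\Delta(r)$ satisfy
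$$\sum_{r=p/q,\ q>L}\Delta(r)\le Ce^{-cL}.\tag{11}$$
All fractions are in lowest terms. The following is proved in Appendix B.

**Lemma 4.** *The limit $I(h)$ exists for irrational $h>d$. On each compact interval $W\subset(d,\infty)$ it is bounded above and below by positive constants, and as $y\to0$,*
$$\#\{r\in W:\Delta(r)\ge y\}=\Big(\frac3{\pi^2}\int_W\frac{dh}{I(h)^2}+o(1)\Big)\log^2\frac1y .$$

### 5.2. Steps at positive temperature

Put $\eta=\beta^{-1}\log^3\beta$. We claim that
$$m_\infty(h-\eta)-1/\beta\le m_\beta(h)\le m_\infty(h+\eta)+1/\beta.\tag{12}$$

Given all other spins, a frozen spin opposes the pattern with probability at most $e^{-2\beta(h-d)}$. Fixing the frozen spins therefore changes $f_\beta$ by at most $e^{-c\beta}$. By convexity, it suffices to prove (12) for the system with these spins fixed, with $\eta/2$ and $1/(2\beta)$ in place of $\eta$ and $1/\beta$.

Components with $|\Gamma|>\ell$ contribute $O(e^{-c\ell})$. In a smaller component, let $\sigma^*$ be a ground state at $h+\eta/2$. At the field $h$, any configuration with $M>M(\sigma^*)$ is worse than $\sigma^*$ by at least $\eta$. These configurations have total Gibbs probability at most $2^\ell e^{-\beta\eta}$. This proves the upper bound, and the lower bound is symmetric.

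Combining (12) with Lemma 1 gives two consequences.

(i) If $\Delta(r)\ge\delta/\ell^2$, then $[r-2\eta,r+2\eta]$ lies in one coexistence interval, whose jump is at least $\Delta(r)-2/\beta$.

(ii) Every counted interval contains a fraction $r$ with $\Delta(r)\ge\delta/\ell^2$.

To see (ii), note that by (12) the $\eta$-neighbourhood of the interval has $dm_\infty$-mass at least $\delta-2/\beta$. By (11), all but $\delta^2$ of this mass is carried by $O(\ell)$ fractions. One of them has $\Delta(r)\ge\delta/\ell^2$, and (i) places it inside the interval.

### 5.3. Counting the transitions

Several fractions may share a coexistence interval, and we must control this loss.

At zero temperature, no atom of $dm_\infty$ is an equilibrium field, so $\mu_\infty$ increases only by jumps. The equilibrium fields for a single $\kappa$ form a null set, because $m_\infty(h)=h/\kappa$ on that set while $m_\infty'=0$ almost everywhere. The identity $dh=\mu\,d\kappa+\kappa\,d\mu$ now gives
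$$|\mathcal C|=\int_{\mathcal J}\mu_\infty\,d\kappa>0 .$$
Together with Lemma 4, this shows that $0<K<\infty$.

As $\beta\to\infty$, we have $h_\beta^\pm(\kappa_i)\to h_i$, and $\mu_\beta\to\mu_\infty$ almost everywhere. By the same identity, the coexistence intervals for $\kappa\in\mathcal J$ have total length at most
$$h_2-h_1-|\mathcal C|+o(1).\tag{13}$$

Fix $\zeta>0$. Choose a finite union $U$ of closed intervals in $[h_1,h_2]\setminus\mathcal C$ that covers all but measure $\zeta$ of this set. A limit of equilibrium fields as $\beta\to\infty$ is a zero temperature equilibrium field. So for large $\beta$, each component of $U$ lies in a single coexistence interval.

By Lemma 4, for either $y=2\delta$ or $y=\delta/\ell^2$, the number of fractions in $[h_1,h_2]\setminus U$ with $\Delta(r)\ge y$ is
$$(K+O(\zeta)+o(1))\,\alpha^2\log^2\beta.\tag{14}$$
Moving the endpoints $h_i$ by $o(1)$ does not affect this estimate.

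By (ii), all but a bounded number of counted intervals contain one of these fractions with $y=\delta/\ell^2$. Thus (14) is an upper bound for $\mathcal N_\beta(\mathcal J)$.

Conversely, by (i), each of the fractions with $y=2\delta$ lies in a counted interval. By (11), these fractions have denominators at most $L=C\log\beta$, so they are at least $L^{-2}$ apart. Removing $U$ from the counted intervals leaves at most $\mathcal N_\beta(\mathcal J)+O(1)$ pieces. By (13), their total length is at most $\zeta+o(1)$. The number of fractions is therefore at most
$$\mathcal N_\beta(\mathcal J)+O(1)+L^2(\zeta+o(1)).$$
Letting $\beta\to\infty$ and then $\zeta\to0$ proves the asymptotic formula.

### 5.4. Transitions of arbitrary size

Let $\rho<1$. Then $m_\beta'(h)=\beta\,\mathbb E[\mathrm{Var}_T(M)/|T|]$, where $\mathrm{Var}_T$ is the Gibbs variance. Trees with $|T|>\ell$ make a negligible contribution. By the estimate of section 5.2, so do smaller trees whose ground state slope is constant on $[h-\eta,h+\eta]$. The remaining trees have $\mathrm{Var}_T(M)\le\ell^2$ and a change of slope of at least $2$. Hence
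$$m_\beta'(h)\le\beta\ell^2\,dm_\infty([h-\eta,h+\eta])+1/\beta .$$

Every coexistence interval contains a point $h$ with $m_\beta'(h)=1/\kappa$. By (11), there is then a fraction $r$ within $\eta$ of $h$ with $\Delta(r)\ge1/(\beta\ell^4)$. By (3), $|\kappa-\kappa(r)|\le C\eta$.

The fractions in $U$ give boundedly many values of $\kappa(r)$. By Lemma 4, the others number at most $(K+O(\zeta)+o(1))\log^2\beta$. Letting $\zeta\to0$ completes the proof of Theorem 2. ∎

## 6. Conclusion

In these composite systems the number of first order transitions detects the percolation threshold of the sparse graph. For fixed $\rho<1$ the transitions are labelled by fractions with denominators of order $\log\beta$, and their number has an exact asymptotic form. At the threshold their number has the exponent $\alpha/3$, which persists in a window of width $\beta^{-\alpha/3}$. As $\alpha\to1$, the relevant clusters have size about $\beta^{2/3}$ and the window has width about $\beta^{-1/3}$. These are the scales of the critical random graph, with $\beta$ in the role of $N$.

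We have not removed the logarithmic factor in Theorem 1. Above the window we prove only its lower bound, since in weak fields the giant component may order or become glassy. The upper bounds do not count arbitrarily small jumps, although for $\rho<1$ Theorem 2 locates them. We expect a smooth coupling distribution, or a dense Gaussian part, to cut off the growth in the number of transitions, but have not proved this.

## Appendix A. Decay of boundary influence

We prove Lemma 3. Since $\bar m$ is continuous, we may assume that $f$ is differentiable at $h$. Then $m(h)=\lim_N\mathbb E\,b_o\langle\sigma_o\rangle$.

Conditioning on the spins outside the ball of radius $D$ adds fields to generation $D$ of $T_D$. It suffices to bound the mean of the largest influence that such fields can have on the root. If $\rho\le1-H$, generation $D$ is non-empty with probability at most $\rho^D\le e^{-\ell}$, and we are done. So assume that $\epsilon\le H$.

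Remove the added fields one at a time. For a vertex $v$ in generation $D$, summing out the side trees reduces the system to a chain from $o$ to $v$. When we sum over $v$ and take expectations, we gain a factor $\rho^D\le C$, and each chain site carries an independent Poisson$(\rho)$ family of Galton–Watson side trees.

Call a side tree *tall* if its height is at least $D/2-1$. This has probability at most $C/D$. A side tree that is not tall, attached to the first half of the chain, does not reach generation $D$. It exerts the field
$$u=\frac1{2\beta}\log\frac{\cosh\beta(x+1)}{\cosh\beta(x-1)},\qquad x=\frac1{2\beta}\log\frac{Z_+}{Z_-}.$$
The variable $u$ is symmetric, and $\min(|x|,1)-1/\beta\le|u|\le1$. We claim that
$$\mathbb E[u^2;\text{ not tall}]\ge cH.\tag{A.1}$$

If $H$ is bounded below, single leaves suffice. Otherwise consider trees of size $n\in[c_0H^{-2},2c_0H^{-2}]$, with $c_0$ small. By (4) these have probability at least $cH$. Take $R=\lfloor1/(8H)\rfloor$. By (7), $\nu=0$ with probability at least $9/10$. By the Paley–Zygmund inequality, $|\Sigma|\ge\sqrt n/2$ with probability at least $3/16$. When both occur, (6) gives $|x|\ge c$. Discarding tall trees costs only $CH/\ell$, and (A.1) follows.

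Divide the first half of the chain into segments of $k=\lceil C_0/H\rceil$ sites. Let $\Xi$ be the total field on a segment, from its own signs and its side trees that are not tall. By (A.1), $|\mathbb Ee^{it\Xi}|\le e^{-cC_0t^2}$ for $|t|\le1$. Esseen's concentration inequality [12] states that
$$\mathbb P(|\Xi|<5)\le C\int_{-1}^1|\mathbb Ee^{it\Xi}|\,dt,$$
and the right side is at most $1/4$ for large $C_0$.

Call a segment *good* if $|\Xi|\ge5$ and it has no tall side tree. This event does not depend on the added fields. The segments are good independently, each with probability at least $1/2$, and there are at least $c\ell$ of them.

We finish with the disagreement argument of van den Berg [13]. Take independent samples of the chain, with and without the added field at $v$. Exchanging them up to their first point of agreement preserves their joint weight. The influence on the root is therefore at most twice the probability that they disagree everywhere.

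On a good segment, compare the disagreeing pairs with the pair in which both samples equal $\mathrm{sign}\,\Xi$. The fields favour the latter by at least $10$, and the end bonds can offset at most $8$. Each internal broken bond of a disagreeing pair costs $4$. So the probability of disagreement throughout the segment is at most
$$2(1+e^{-4\beta})^ke^{-2\beta}\le Ce^{-2\beta}.$$
The mean total influence is at most $C\rho^D(2^{-c\ell}+e^{-2\beta})\le e^{-c\ell}$. ∎

## Appendix B. The number of zero temperature steps

We prove Lemma 4. Constants are uniform on a neighbourhood of $W$.

*The cavity equations.* If $w$ has at most $d-1$ children, then (1) forces $[x_w]=s_w$. So $x_o$ is determined by the subtree $T^*$ obtained by exploring the children of the root, and recursively those of each vertex with at least $d$ children. By the choice of $d$ this exploration is subcritical, and $\mathbb P(|T^*|>L)\le Ce^{-cL}$. The same holds at every vertex, so the solution of (1) is unique.

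For an active root we have $\Gamma\subset T^*$ and $2x_o=E^+-E^-$, where $E^\pm$ are the optima on $\Gamma$ with $\sigma_o=\pm1$. At irrational $h$ all ground states of $\Gamma$ have the same $M$. Choosing the maximal ground state of this ferromagnet gives $m_\infty(h)=\mathbb E\,s_o\sigma_o$, where $\sigma_o=1$ exactly when $x_o\ge0$.

*The rate.* Let $h$ be irrational. A path of $\lfloor1/h\rfloor+1$ equal signs sends the message $[x]=\pm1$, so each of these messages has probability at least $c$.

Give the root the sign $+1$, and at most two children realising the events in $\pi_n$ and $\pi_{n'}$. A bounded number of further children with messages $\pm1$ then moves $x_o$ into $(0,1)$. Writing $\{\cdot\}$ for the fractional part, we obtain
$$\pi_1\ge c,\qquad\mathbb P\big(x_o=\{(n+1)h\}\big)\ge c\pi_n,\qquad\pi_{n+n'+1}\ge c\pi_n\pi_{n'}.\tag{B.1}$$
The sequence $c\pi_{n-1}$, $n\ge2$, is thus positive and supermultiplicative. By Fekete's lemma, $I(h)$ exists, $I(h)\le C$, and $\pi_n\le Ce^{-nI(h)}$. The event in $\pi_n$ requires $|T^*|\ge n$, so $I(h)\ge c$.

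*The height of a step.* Take $L=C\log(1/y)$, with $C$ so large that the tail bounds above and in (11) are at most $y^2$. Only fractions $r=p/q$ with $q\le L$ need be considered. Let $W_r^\pm$ be the open intervals of length $1/(2L^2)$ immediately to the right and left of $r$. All these windows are disjoint. Choose any irrational $h_\pm\in W_r^\pm$.

On $\{|T^*|\le L\}$, the function $x_o(h)$ is piecewise affine with integer coefficients. Its slopes have modulus at most $L$, and its breakpoints have denominators at most $L$. It is therefore affine on each window.

If $\sigma_o$ changes at $r$, then on one of the two windows $x_o=B(h-r)$, with $B\ne0$. Since $Br$ is an integer, $q$ divides $B$. Summing the bound on $\pi_{|B|}=\pi_{-|B|}$ over these $B$ gives
$$\Delta(r)\le Ce^{-qI(h_+)}+Ce^{-qI(h_-)}+2y^2.\tag{B.2}$$

Conversely, suppose that $x_o(h_+)=\{qh_+\}=qh_+-p$ and $|T^*|\le L$. Then the root is active, and $x_o(h)=qh-p$ on $W_r^+$. The convex functions $E^\pm$ agree at $r$, and their right slopes differ by $2q$. So the slope of $E_\Gamma=\max(E^+,E^-)$ jumps by at least $2q$ at $r$. By (B.1), for $q\ge2$,
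$$\Delta(r)\ge\big(c\pi_{q-1}(h_+)-y^2\big)/L.\tag{B.3}$$

*The count.* Fix a small $\zeta>0$. The function $I$ is bounded and measurable. By Egorov's theorem and approximation by step functions, there are a step function $I_*$ with the same bounds as $I$, an integer $n_1$, and a set $Z$ of measure at most $\zeta$, such that outside $Z$,
$$|I-I_*|\le\zeta,\qquad|n^{-1}\log\pi_n+I|\le\zeta\quad(n\ge n_1).$$

At most $2\zeta L^2$ fractions have a window contained in $Z$ up to a null set. Boundedly many have $q\le n_1$, or a discontinuity of $I_*$ in the closure of a window. For every other fraction we can choose both $h_\pm$ outside $Z$. For small $y$, (B.2) and (B.3) then give
$$\Delta(r)\ge y\quad\text{if }q\le\frac{\log(1/y)}{I_*(r)+3\zeta},\qquad\Delta(r)<y\quad\text{if }q\ge\frac{\log(1/y)}{I_*(r)-3\zeta}.$$

By Möbius inversion, as in [14, §18.5], a fixed interval $A$ contains $(3/\pi^2)|A|Q^2+O(Q\log Q)$ reduced fractions with denominator at most $Q$. Apply this on each interval where $I_*$ is constant. Letting $y\to0$ and then $\zeta\to0$ proves the lemma. ∎
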